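# Arbitrary transport costs in a convex planning problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Lachapelle studied an assignment problem whose cost is the value of a problem of the calculus of variations. For their linear-quadratic Lagrangian and an absolutely continuous first marginal, Brenier's map solves both the coupled and the decoupled problem. We add to this Lagrangian a constant drift and a smooth convex potential of the controlled variable alone. In every dimension $d\ge2$ and for every horizon, the resulting values approximate any smooth cost on compact sets, up to a positive factor and terms depending on one variable. Hence, for compactly supported marginals, every plan with atomless first marginal is a limit of optimal plans. Given a ball and an absolutely continuous second marginal on it, the decoupled problem can be made unsolvable for all atomless first marginals on that ball. Without drift, existence still fails for a suitable potential and uniform measures on two suitable balls. By contrast, the twist condition holds in dimension one, for quadratic convex potentials, and for convex potentials with Hessian at most $6I$.

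**Keywords:** optimal transport, calculus of variations, twist condition, nonexistence.

## 1 Introduction

A firm assigns workers of skill $x\in\mathbb R^d$ to tasks of type $y\in\mathbb R^d$, and then trains them during a period $[0,T]$. In the model of Carlier and Lachapelle [10], the cost of a pair is the least action of a skill path $X$ starting from $x$. Training may depend on the task in the *coupled* problem, and only on the initial skill in the *decoupled* one. When skills have an atomless distribution, the two problems have the same value. Under convexity and regularity assumptions, it is shown in [10] that a Lagrangian $F(\dot X)+c(X-y)$ leads to a unique optimal map, solving both problems, if skills have a density. The decoupled problem is also shown to have no solution in an example where skills are concentrated on a segment of the plane.

These results leave open whether convexity and smooth densities are enough, once the Lagrangian no longer depends on $X$ and $y$ only through $X-y$. We test this on

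$$L(X,\dot X,y)=\tfrac12|\dot X-b|^2+\tfrac12|X-y|^2+V(X).\tag{1.1}$$

The vector $b$ is a spontaneous drift of skills, and the convex function $V$ may be thought of as a wage. When $V=0$, the drift has no effect on the assignment, which is given by Brenier's map [8]. In a static problem, $V$ would have no effect either.

Our main result is that, for $d\ge2$ and any fixed $T$, the values of (1.1) are dense among all smooth costs, modulo positive factors and terms $f(x)+g(y)$. The density holds with any number of derivatives on any compact set, with $V$ and $b$ chosen according to the target. So convexity imposes no restriction on the optimal assignment that is stable under limits. We deduce that the decoupled problem can be unsolvable for any given pair of compactly supported densities. A second construction gives nonexistence with $b=0$, for uniform measures on two suitable balls. We do not know whether the density theorem itself holds with $b=0$.

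Transport costs defined by an action have been studied by Bernard and Buffoni [6], Agrachev and Lee [3] and Hindawi, Pomet and Rifford [11], who obtain optimal maps. There $y$ is the endpoint of the path, and the Hamiltonian flow recovers it from the initial momentum. In (1.1), $y$ is a forcing term and this argument is not available. Optimal plans that are not maps are known for other smooth costs, see McCann, Pass and Warren [14], whose use of Minty's change of variables we borrow. Our theorem is similar in spirit to that of Boldrin and Montrucchio [7], who realize arbitrary smooth dynamics in heavily discounted concave growth models. They choose the whole return function, whereas here the interaction between worker and task is fixed.

The proof uses Ballantine's theorem [5] that every matrix of positive determinant is a product of symmetric positive definite ones. Abdelgalil and Georgiou [1], [2] have developed this fact, that gradient motions generate rotations, in control and in optimal transport. The mixed Hessian of the value is minus the time integral of $\partial X(t)/\partial x$. We build a convex potential for which this matrix decays like $1/t$ and turns slowly in $\log t$, so that its integral vanishes. Higher derivatives are then prescribed by perturbations localized along one orbit, an idea going back to Klingenberg and Takens [12] for geodesic flows.

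Section 2 treats the coupled problem: it gives cases where the conclusions of [10] persist, and then proves the density theorem. Section 3 derives nonexistence for the decoupled problem. Section 4 contains the counterexample without drift.

## 2 The coupled case

### 2.1 The optimization problem

We call $V$ *admissible* if it is convex and $C^\infty$ on $\mathbb R^d$, with bounded Hessian. The marginals $\mu_0,\nu_0$ are always compactly supported probability measures, and $\Pi(\mu_0,\nu_0)$ is the set of their couplings. With $L$ as in (1.1), the coupled problem is

$$(\mathcal P)\qquad\min_{\gamma\in\Pi(\mu_0,\nu_0)}\int v\,d\gamma,\qquad v(x,y):=\min_{X\in H^1,\ X(0)=x}\int_0^TL(X,\dot X,y)\,dt.$$

Set $W:=V+\frac12|\cdot|^2$. Then $v=w+\frac T2|y|^2$, where

$$w(x,y):=\min_{X(0)=x}\int_0^T\Big(\tfrac12|\dot X-b|^2+W(X)-X\cdot y\Big)dt.$$

This definition makes sense for any smooth, uniformly convex $W$ with bounded Hessian. The minimizer $X_{x,y}$ is the unique solution of

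$$\ddot X=\nabla W(X)-y,\qquad X(0)=x,\quad\dot X(T)=b.\tag{2.1}$$

By convexity, the linearization of (2.1) is invertible. Thus $X_{x,y}$ and $w$ are smooth in $(x,y)$ and in any parameter on which $W$ depends smoothly. Moreover

$$\nabla_xw=b-\dot X_{x,y}(0),\qquad\nabla_yw=-\int_0^TX_{x,y}\,dt.\tag{2.2}$$

With $H(t):=D^2W(X_{x,y}(t))$, the matrices $A:=D_xX_{x,y}$ and $B:=D_yX_{x,y}$ solve

$$\ddot A=HA,\quad A(0)=I,\quad\dot A(T)=0;\qquad\ddot B=HB-I,\quad B(0)=\dot B(T)=0.$$

Differentiating (2.2) gives

$$M:=\int_0^TA\,dt=-D_x\nabla_yw=\dot B(0)^\top.\tag{2.3}$$

We use two scalings.

- *Time.* The path $X(\omega t)$ solves (2.1) for the data $(\omega^2W,\omega b,T/\omega)$ at $(x,\omega^2y)$.
- *Space.* The data $(R^2W(\cdot/R),Rb,T)$ have value $R^2w(\cdot/R)$.

For $\kappa>0$, let $\psi_\kappa(t):=\kappa^{-2}\big(1-\cosh(\kappa(T-t))/\cosh(\kappa T)\big)$. This function solves $\ddot\psi=\kappa^2\psi-1$ with $\psi(0)=\dot\psi(T)=0$.

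**Lemma 2.1.** *If $\ddot\xi=H\xi-f$ on $[0,T]$, with $H(t)$ symmetric and $H\ge\kappa^2I$, then*

$$|\xi(t)|\le|\xi(0)|\frac{\cosh\kappa(T-t)}{\cosh\kappa T}+|\dot\xi(T)|\frac{\sinh\kappa t}{\kappa\cosh\kappa T}+\|f\|_\infty\psi_\kappa(t).$$

*Proof.* Let $g$ be the left side minus the right side. Then $g(0)=0$, and $\ddot g\ge\kappa^2g$ wherever $g>0$. Also $\dot g(T)\le0$ if $g(T)>0$. So $g$ has no positive maximum. □

### 2.2 Some cases of uniqueness

A $C^1$ cost $v$ is *twisted* if $y\mapsto\nabla_xv(x,y)$ is injective for each $x$. If moreover $\mu_0$ is absolutely continuous, the optimal plan is unique and induced by a map [9], [13].

**Proposition 2.2.** *Let $V$ be admissible and $b\in\mathbb R^d$. Then $v$ is twisted in each of the following cases:*

1. *$d=1$;*
2. *$V$ is a polynomial of degree at most two;*
3. *$D^2V\le2(\omega^2-1)I$ for some $\omega\ge1$ such that $2\tanh(\omega T)>\omega\tanh T$.*

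The last case covers $D^2V\le6I$ for every $T$, and any fixed admissible $V$ for small $T$.

*Proof.* Let $y\ne y'$, $e:=(y-y')/|y-y'|$ and $\xi:=(X_{x,y}-X_{x,y'})/|y-y'|$. Then $\ddot\xi=H\xi-e$ and $\xi(0)=\dot\xi(T)=0$, where $H(t)$ is an average of Hessians of $W$. By (2.2), it suffices to prove $e\cdot\dot\xi(0)>0$.

In the first case take $e=1$. If $\dot\xi(0)\le0$, then $\xi$ and $\dot\xi$ become negative and remain so, contradicting $\dot\xi(T)=0$.

In the second case $H$ is constant and $\dot\xi(0)=H^{-1/2}\tanh(TH^{1/2})e$.

In the third case $|H-\omega^2I|\le\omega^2-1$, and $|\xi|\le\psi_1$ by Lemma 2.1. Hence $g:=e\cdot\xi-2\psi_\omega+\psi_1$ satisfies $\ddot g\le\omega^2g$ and $g(0)=\dot g(T)=0$. It follows that $g\ge0$, so $e\cdot\dot\xi(0)\ge2\omega^{-1}\tanh(\omega T)-\tanh T>0$. □

### 2.3 A degenerate trajectory

From now on $d\ge2$. Let $GL^+$ be the group of $d\times d$ matrices of positive determinant, $\mathbb B$ the closed Euclidean unit ball of the space of all $d\times d$ matrices, and $e_1,e_2$ the first two basis vectors.

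**Lemma 2.3.** *For every $k\ge2$ there are smooth paths $\Phi_a:\mathbb R\to GL^+$, $a\in\mathbb B$, jointly continuous in $(a,\theta)$ together with all their $\theta$-derivatives, such that:*

1. *$\Phi_a=I$ outside $(0,1)$, and $\Sigma_a:=-\Phi_a'\Phi_a^{-1}$ is symmetric;*
2. *$\int_0^1\Phi_a=a/\Theta_a$, where $\Theta_a$ is a positive continuous function of $a$;*
3. *there are $k+1$ disjoint open intervals in $(0,1)$ whose images under*
$$\zeta(\theta):=\Big(\Phi_0(\theta)^\top\Phi_0(\theta)e_2,\ \int_0^\theta\Phi_0e_2\Big)\in\mathbb R^{2d}$$
*each lie in the zero set of no nonzero polynomial of degree at most $k$.*

*Proof.* Call *loop* a smooth path $\Phi$ in $GL^+$, of any finite duration, equal to $I$ near its ends and with $\Phi'\Phi^{-1}$ symmetric. By Ballantine's theorem, any two elements of $GL^+$ are joined by finitely many paths of the form $\exp(\chi(\theta)\Sigma)Z$, with $\Sigma$ symmetric and $\chi$ a smooth step from $0$ to $1$. So a loop can visit any finite subset of $GL^+$ and pause at each of its points.

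*Loops with prescribed integral.* Since $d\ge2$, the matrix units and their opposites are singular, hence limits of elements of $GL^+$. We can therefore find finitely many $Z_i\in GL^+$ whose convex hull contains $0$ in its interior. There are then numbers $\sigma_i>0$ with $\sum\sigma_iZ_i=0$, and linear forms $\tau_i$ with $\sum\tau_i(Z)Z_i=Z$ for all matrices $Z$.

Take a loop visiting the $Z_i$, with integral $Z_0$. Lengthen its pause at $Z_i$ by $\tau_i(Z-Z_0)+s\sigma_i$, with $s$ large. The new loop has integral $Z$, and depends continuously on $Z$ in any given bounded set.

*Blocks.* The vectors $Z^\top Ze_2$, $Z\in GL^+$, fill an open set. Choose $p_1,\dots,p_N$ in this set so that no nonzero polynomial of degree at most $k$ vanishes at all of them. Fix a loop $\Psi$ with $\Psi^\top\Psi e_2=p_i$ at a time $\theta_i$, for each $i$, and set $q_i:=\int_0^{\theta_i}\Psi e_2$.

A block consists of $N$ copies of $\Psi$, the $j$-th being preceded by a loop that brings the running integral $\int_0^\theta\Phi e_2$ to $p_j$. Along a block, $\zeta$ passes through all the points $(p_i,p_j+q_i)$. A polynomial of degree at most $k$ vanishing at these points vanishes on each $\{p_i\}\times\mathbb R^d$, hence everywhere.

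Concatenate $k+1$ blocks and a last loop that brings the total integral to $a$. Call the total duration $\Theta_a$ and rescale it to $1$. □

**Proposition 2.4.** *Let $d\ge2$, $T>0$ and $k\ge2$. There are $b\in\mathbb R^d$ and a smooth $W$ with bounded Hessian and $D^2W\ge3I$, such that the following hold at $(x,y)=(0,0)$, with $X:=X_{0,0}$.*

1. *$\frac d{dt}W(X(t))>0$ on $[0,T]$.*
2. *$M=0$.*
3. *On some open interval $J\subset(0,T)$ there is a smooth field $n(t)\perp\dot X(t)$ with this property. If*
$$\ell_t(x,y):=n(t)\cdot\big(A(t)x+B(t)y\big),$$
*then for $2\le j\le k$ the powers $\ell_t^{\,j}$, $t\in J$, span the homogeneous polynomials of degree $j$ on $\mathbb R^{2d}$.*

*Proof.* We work on a long time interval starting at $t=1$, and rescale at the end. Let $\varepsilon>0$ be small, $\theta:=\varepsilon\log t$ and $t_1:=e^{1/\varepsilon}$. Write $\Phi=\Phi_a(\theta)$ and $\Sigma=\Sigma_a(\theta)$. The positive constants $c_i,C$ and those in $O(\cdot)$ do not depend on $a$, $t$ or $\varepsilon$.

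*Step 1: the trajectory.* For $t>0$ set

$$G:=t^2\Phi^{-\top},\qquad\Lambda:=\frac{2I+\varepsilon\Sigma}t,\qquad H:=\dot\Lambda+\Lambda^2=\frac{2I+3\varepsilon\Sigma+\varepsilon^2(\Sigma'+\Sigma^2)}{t^2}.$$

The matrices $\Lambda$ and $H$ are symmetric, $\dot G=\Lambda G$ and $\ddot G=HG$. Define

$$X(t):=3\int_0^tG(s)e_1\,ds=t^3m(t),\qquad m(t):=3\int_0^1r^2\,\Phi_a(\theta+\varepsilon\log r)^{-\top}e_1\,dr.$$

Then $X^{(3)}=H\dot X$. Also $m=\Phi^{-\top}e_1+O(\varepsilon)$, and $t^jm^{(j)}=O(\varepsilon)$ for each $j\ge1$. In particular $m$ stays in a fixed compact subset of $\mathbb R^d\setminus\{0\}$, and $t\mapsto|X(t)|$ is an increasing diffeomorphism of $(0,\infty)$. For $x\neq0$, define $\tau(x)$ by $|X(\tau(x))|=|x|$.

*Step 2: a convex potential.* For $m\ne0$ let

$$W_m(x):=\frac92|m|^2\Big(\frac{|m|^2|x|^2+2(m\cdot x)^2}{3|m|^4}\Big)^{2/3}.$$

This is the power $4/3$ of a Euclidean norm, so its Hessian is positive definite away from $0$. At $x=t^3m$, its value, gradient and Hessian are

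$$\tfrac92t^4|m|^2,\qquad6tm,\qquad2t^{-2}I.$$

Let $p_t$ be the quadratic polynomial whose value, gradient and Hessian at $X(t)$ are $\frac12|\dot X|^2$, $\ddot X$ and $H$. Let $q_t$ be $p_t$ minus the second order Taylor polynomial of $W_{m(t)}$ at $X(t)$. Set

$$U_t:=W_{m(t)}+q_t,\qquad\widetilde W(x):=U_{\tau(x)}(x),\qquad\widetilde W(0):=0.$$

Since $X^{(3)}=H\dot X$, we have $\partial_tp_t(x)=\frac12(x-X)\cdot\dot H(x-X)$. Near a given point $X(t)$, the differences $U_{\tau(x)}(x)-p_{\tau(x)}(x)$ and $p_{\tau(x)}(x)-p_t(x)$ are therefore both of third order in $|x-X(t)|$. Hence

$$\nabla\widetilde W(X(t))=\ddot X(t),\qquad D^2\widetilde W(X(t))=H(t).\tag{2.4}$$

To check convexity, note that $\dot X=t^2(3m+t\dot m)$ and $\ddot X=t(6m+6t\dot m+t^2\ddot m)$. So the coefficients of the polynomial $t^{-4}q_t(t^3\,\cdot)$ are $O(\varepsilon)$, as are their derivatives with respect to $\log t$. It follows that

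$$(s,x)\mapsto t^{-4}U_{ts}(t^3x)-W_{m(t)}(x)$$

is $O(\varepsilon)$ in $C^2$ on compact subsets of $(0,\infty)\times(\mathbb R^d\setminus\{0\})$.

The function $s(x):=\tau(t^3x)/t$ solves $s^3|m(ts)|=|x|$. Near the unit sphere it is uniformly bounded in $C^2$ and bounded away from $0$. Thus $t^{-4}\widetilde W(t^3\,\cdot)-W_{m(t)}$ is $O(\varepsilon)$ in $C^2$ near that sphere. As $t$ is arbitrary, we obtain for small $\varepsilon$ and all $x\ne0$

$$c_1|x|^{4/3}\le\widetilde W(x)\le C|x|^{4/3},\qquad D^2\widetilde W(x)\ge c_1|x|^{-2/3}I.\tag{2.5}$$

We now correct $\widetilde W$ near $0$ and near infinity. Let $\chi$ be smooth and convex with $\chi(s)=|s|$ for $|s|\ge\frac12$. Put $\delta:=c_2t_1^{-2}$ and $\widehat W:=\delta(1+|x|^2)$, and take the smoothed maximum

$$W:=\tfrac12\Big(\widetilde W+\widehat W+\delta\,\chi\big((\widetilde W-\widehat W)/\delta\big)\Big).$$

On $[1,t_1]$ we have $1\le|X|\le Ct_1^3$. By (2.5), if $c_2$ is small then $W=\widetilde W$ near $X([1,t_1])$. Also $W=\widehat W$ near $0$ and outside a ball of radius $O(t_1^3)$. Finally, $D^2W$ dominates a convex combination of $D^2\widetilde W$ and $D^2\widehat W$. So $W$ is smooth with bounded Hessian, and

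$$D^2W\ge\kappa^2I,\qquad\kappa:=c_3/t_1.$$

Choose $t_2>t_1$, independent of $a$, with $\kappa(t_2-1)\ge\sqrt3\,T$. On $[t_1,t_2]$, redefine $X$ as the continuation of the solution of $\ddot X=\nabla W(X)$, and $H$ as $D^2W(X)$. Set $b:=\dot X(t_2)$. By (2.4), $X$ is the minimizer on $[1,t_2]$ for $x=e_1$ and $y=0$.

The derivative of $W(X)$ is $\ddot X\cdot\dot X$. It equals $18$ at $t=1$, and its own derivative is $|\ddot X|^2+\dot X\cdot H\dot X\ge0$. This proves property 1.

*Step 3: the mixed Hessian.* We have $\ddot A=HA$, $A(1)=I$ and $\dot A(t_2)=0$. On $[1,t_1]$ the Wronskian $Z:=\dot G^\top A-G^\top\dot A$ is constant, and

$$\frac d{dt}(G^{-1}A)=-G^{-1}G^{-\top}Z=-t^{-4}\Phi^\top\Phi Z.\tag{2.6}$$

For any vector $e$, the function $|Ae|^2$ is convex with zero derivative at $t_2$, so $Ae\cdot\dot Ae\le0$. At $t_1$ we have $2t_1^{-1}A-\dot A=t_1^{-2}Z$. Applying this to $e$ and taking the scalar product with $Ae$ gives $|A(t_1)|\le|Z|/(2t_1)$.

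Integrating (2.6) from $t$ to $t_1$, we get

$$t^3G^{-1}A=\tfrac13\Phi^\top\Phi Z+O\big((\varepsilon+(t/t_1)^3)|Z|\big).$$

At $t=1$ this yields $Z=3I+O(\varepsilon)$. Therefore, on $[1,t_1]$,

$$t^3G^{-1}A=\Phi^\top\Phi+O\big(\varepsilon+(t/t_1)^3\big),\qquad tA=\Phi+O\big(\varepsilon+(t/t_1)^3\big).\tag{2.7}$$

Lemma 2.1 on $[t_1,t_2]$ gives $\int_{t_1}^{t_2}|A|\le|A(t_1)|/\kappa=O(1)$. Hence

$$\varepsilon M=\int_0^1\Phi_a\,d\theta+O(\varepsilon)=a/\Theta_a+O(\varepsilon).$$

For fixed $\varepsilon$, the potential $W$ depends continuously on $a$ in $C^2_{loc}$, so $X$, $H$ and $M$ depend continuously on $a$. For small $\varepsilon$, $M$ has positive scalar product with $a$ on $\partial\mathbb B$. By Brouwer's theorem, $M=0$ for some $a=a_\varepsilon$, and necessarily $a_\varepsilon=O(\varepsilon)$. We fix this value, which gives property 2.

*Step 4: the linear forms.* By (2.3), $B(1)=\dot B(1)=0$. The derivative of $G^\top\dot B-\dot G^\top B$ is $-G^\top$. So on $[1,t_1]$,

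$$\frac d{dt}(G^{-1}B)=-G^{-1}G^{-\top}\int_1^tG^\top ds=-\frac1{3t}\big(\Phi^\top+O(\varepsilon+t^{-3})\big).$$

It follows that $-3\varepsilon G^{-1}B=\int_0^\theta\Phi_a^\top+O(\varepsilon)$.

Take $J:=(1,t_1)$ and $n:=G^{-\top}e_2$, which is orthogonal to $\dot X=3Ge_1$. Write $\ell_t(x,y)=\alpha_t\cdot x+\beta_t\cdot y$. By (2.7) and the last estimate, for each fixed $\theta\in(0,1)$ and $t=e^{\theta/\varepsilon}$,

$$\zeta_\varepsilon(\theta):=(t^3\alpha_t,\,-3\varepsilon\beta_t)\longrightarrow\zeta(\theta)\qquad\text{as }\varepsilon\to0.$$

Suppose that property 3 fails along a sequence $\varepsilon\to0$. For each such $\varepsilon$, a nonzero linear functional annihilates all the $\ell_t^{\,j}$, for some $j\le k$. The $j$-th powers of all linear forms span the homogeneous polynomials of degree $j$. So there is a nonzero polynomial $P$ of degree at most $k$ with $P(\alpha_t,-3\varepsilon\beta_t)=0$ on $J$.

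Write $P=\sum_{i=0}^kP_i$, with $P_i$ homogeneous of degree $i$ in the first variable. Then

$$\sum_ie^{-3i\theta/\varepsilon}P_i(\zeta_\varepsilon(\theta))=0,\qquad0<\theta<1.\tag{2.8}$$

Fix a norm on polynomials of degree at most $k$. The maximum of the affine functions $\theta\mapsto\varepsilon\log\|P_i\|-3i\theta$, over the indices with $P_i\neq0$, has at most $k$ corners. Hence on one of the $k+1$ intervals of Lemma 2.3, say $J_0$, a single index $i_0$ attains the maximum. The slopes differ by at least $3$, so for $i\ne i_0$ and $\theta\in J_0$,

$$e^{-3i\theta/\varepsilon}\|P_i\|\le e^{-3\operatorname{dist}(\theta,\partial J_0)/\varepsilon}\,e^{-3i_0\theta/\varepsilon}\|P_{i_0}\|.$$

Along a subsequence, $J_0$ is fixed and $P_{i_0}/\|P_{i_0}\|$ converges to a nonzero polynomial $P_\infty$. Dividing (2.8) by $e^{-3i_0\theta/\varepsilon}\|P_{i_0}\|$ and passing to the limit gives $P_\infty\circ\zeta=0$ on $J_0$. This contradicts Lemma 2.3, so property 3 holds for small $\varepsilon$.

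Finally, fix such an $\varepsilon$. Translate the initial time and the initial point to $0$, and apply the time scaling with $\omega=(t_2-1)/T$. The new Hessian is at least $3I$. The matrices $A$ and $B$ are only reparametrized, with $B$ divided by $\omega^2$. The three properties are preserved. □

### 2.4 Density of the value functions

We keep the objects of Proposition 2.4 and write $z=(x,y)$.

**Lemma 2.5.** *Let $P$ be a homogeneous polynomial of degree $j$ on $\mathbb R^{2d}$, with $2\le j\le k$. There is $U\in C_c^\infty(\mathbb R^d)$, whose derivatives of order less than $j$ vanish on $X([0,T])$, such that*

$$\frac1{j!}\int_0^TD^jU(X(t))\big[A(t)x+B(t)y\big]^j\,dt=P(x,y).$$

*If $j\ge3$, then $\|D^2U\|_\infty$ can be taken arbitrarily small.*

*Proof.* The polynomials $\int\rho(t)\ell_t^{\,j}\,dt$, with $\rho\in C_c^\infty(J)$, form a finite-dimensional space. This space is closed, so it contains every $\ell_t^{\,j}$, and hence $P$. Choose $\rho$ accordingly.

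By property 1, the equation $W(X(\sigma(x)))=W(x)$ defines a smooth function $\sigma$ with values in $J$ on the open set where $W(x)\in W(X(J))$. It satisfies $\sigma(X(t))=t$. The function

$$N(x):=n(\sigma(x))\cdot\big(x-X(\sigma(x))\big)$$

vanishes at $X(t)$. Its gradient there is $n(t)$, because $n\perp\dot X$. With $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$, set

$$U(x):=\rho(\sigma(x))\,N(x)^j\,\chi\Big(\frac{x-X(\sigma(x))}r\Big),$$

extended by zero. This function has the required derivatives along $X$. Since $N=O(r)$ on its support, $D^2U=O(r^{j-2})$ as $r\to0$. □

**Theorem 2.6.** *Let $d\ge2$, $T>0$ and $\eta>0$. Let $K\subset\mathbb R^d$ be a closed ball, $l\ge0$ an integer and $c\in C^l(\mathbb R^{2d})$. There are an admissible, uniformly convex $V$, a vector $b$, a number $\lambda>0$ and polynomials $f,g$ such that the value $v$ of (1.1) satisfies*

$$\big\|\lambda v(x,y)-f(x)-g(y)-c(x,y)\big\|_{C^l(K\times K)}\le\eta.$$

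*Proof.* We may assume that $c$ is a polynomial without affine part, of degree at most $k$ for some $k\ge2$. Take $W$ and $b$ from Proposition 2.4.

Let $W'$ be any smooth, uniformly convex potential with bounded Hessian that agrees with $W$ to second order along $X$. It has the same $X$, $A$ and $B$ at $z=0$. Denote its minimizers by $X'_z$, and let $U$ be associated with $P$ as in Lemma 2.5. By the envelope theorem,

$$\frac d{ds}\Big|_{s=0}w_{W'+sU}(z)=\int_0^TU(X'_z(t))\,dt=P(z)+O(|z|^{j+1}).\tag{2.9}$$

*Removing the interaction.* If $j\ge3$ and $D^2U$ is small, then (2.9) applies to $W'+sU$ in place of $W'$ for all $s\in[0,1]$. So adding $U$ to the potential adds $P$ to the Taylor term of degree $j$ of the value, and leaves the lower terms unchanged.

Cancel in this way the terms of degrees $3,\dots,k$, one after another, each time with $\|D^2U\|_\infty\le1/k$. We obtain $W_*$ with $D^2W_*\ge2I$. The Taylor polynomial of order $k$ of its value $w_*$ at $0$ is quadratic. It has no mixed term, because $M=0$.

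*Inserting the cost.* For each multi-index $\alpha$ with $2\le|\alpha|\le k$, let $U_\alpha$ be associated with $z^\alpha$. Set $W_s:=W_*+\sum s_\alpha U_\alpha$, and call its value $w_s$. For small $s$ we have $D^2W_s\ge\frac32I$.

Consider the smooth map sending $s$ to the Taylor coefficients of $w_s$ at $0$ of degrees $2,\dots,k$. By (2.9), its differential at $0$ is triangular with unit diagonal. It is therefore a local diffeomorphism.

The coefficients of $R^{-k-1/2}c(Rz)$ tend to $0$ as $R\to\infty$. So for large $R$ there is $s=s(R)\to0$ such that

$$w_s(z)=f_R(x)+g_R(y)+R^{-k-1/2}c(Rz)+\mathcal E_R(z),$$

where $f_R,g_R$ are polynomials and $\mathcal E_R$ is the Taylor remainder of order $k+1$. Since $w_s(z)$ is smooth in $(s,z)$, we have $D^i\mathcal E_R(z)=O(|z|^{\max(k+1-i,0)})$ near $0$, uniformly in $R$. Hence $R^{k+1/2}\mathcal E_R(\cdot/R)$ is $O(R^{-1/2})$ in $C^l(K\times K)$.

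Now take the potential $V:=R^2W_s(\cdot/R)-\frac12|\cdot|^2$, which satisfies $D^2V\ge\frac12I$, and the drift $Rb$. By the space scaling, $v(z)=R^2w_s(z/R)+\frac T2|y|^2$. The conclusion holds with $\lambda=R^{k-3/2}$ and $R$ large. □

The factor $\lambda$ is large, so the theorem gives no lower bound on the loss incurred by a wrong assignment. It does control which assignments are optimal, because $v$ and $\lambda v-f-g$ have the same optimal plans.

**Corollary 2.7.** *Let $d\ge2$ and $T>0$. Let $\mu_0,\nu_0$ be compactly supported with $\mu_0$ atomless, and let $\mathcal N$ be a nonempty weakly open subset of $\Pi(\mu_0,\nu_0)$. For some admissible $V$ and some $b$, all solutions of $(\mathcal P)$ belong to $\mathcal N$.*

*Proof.* Plans induced by maps are weakly dense when $\mu_0$ is atomless [4]. So $\mathcal N$ contains the plan $\gamma_S$ induced by some map $S$. Choose a continuous $S'$ with $\|S-S'\|_{L^2(\mu_0)}\le\delta$. Apply Theorem 2.6 to $c=|y-S'(x)|^2$, with $l=0$, $\eta=\delta^2$ and a ball containing both supports.

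Comparison with $\gamma_S$ shows that any solution $\gamma$ satisfies $\int c\,d\gamma\le3\delta^2$. Hence $\|y-S(x)\|_{L^2(\gamma)}\le3\delta$, and $\gamma$ is within Wasserstein distance $3\delta$ of $\gamma_S$. For small $\delta$ it belongs to $\mathcal N$. □

## 3 The decoupled case

Let $\gamma^x$ be the conditional law of $y$ given $x$ under $\gamma$. The decoupled problem of [10] is

$$(\mathcal Q)\qquad\inf_{\gamma\in\Pi(\mu_0,\nu_0)}\int v_\gamma\,d\mu_0,\qquad v_\gamma(x):=\inf_{X(0)=x}\int\!\!\int_0^TL(X,\dot X,y)\,dt\,d\gamma^x(y).$$

We use [10, Proposition 3.1]: if $v$ is continuous and $\mu_0$ is atomless, then $\gamma$ solves $(\mathcal Q)$ exactly when it solves $(\mathcal P)$ and $v_\gamma(x)=\int v(x,y)\,d\gamma^x(y)$ for $\mu_0$-a.e. $x$.

**Lemma 3.1.** *Let $V$ be admissible and $\mu_0$ atomless. The solutions of $(\mathcal Q)$ are the solutions of $(\mathcal P)$ that are induced by a map.*

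*Proof.* Plans induced by maps satisfy the equality above. Conversely, the averaged Lagrangian differs by a constant from $L(\cdot,\cdot,\int y\,d\gamma^x)$, so it has a minimizer $X$. If equality holds at $x$, then $X=X_{x,y}$ for $\gamma^x$-a.e. $y$. By (2.1), $X$ determines $y$. So $\gamma^x$ is a Dirac mass. □

In particular, $(\mathcal Q)$ has a unique solution in the cases of Proposition 2.2 when $\mu_0$ is absolutely continuous.

To use Theorem 2.6, we need an obstruction to optimal maps that is stable under perturbation of the cost. For a plan $\gamma$ and a Borel map $S$, set

$$E(\gamma,S):=\{S(x):(x,S(x))\in\operatorname{supp}\gamma\}.$$

This set is analytic, hence universally measurable, and $\gamma(\operatorname{graph}S)\le\nu_0(E(\gamma,S))$. We write $|E|$ for Lebesgue measure.

**Lemma 3.2.** *Let $K,K'$ be closed balls, $h:\mathbb R^d\to\mathbb R^d$ a smooth map and $D$ a compact set. Let $\Omega_1,\dots,\Omega_N\subset K'$ be disjoint compact sets with $h(\Omega_i)\subset D$. Assume that, for some $\sigma>0$, $|h(y)-h(y')|\ge\sigma|y-y'|$ whenever $y,y'$ lie in the same $\Omega_i$.*

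*For each $\eta>0$ there is a neighbourhood of $-x\cdot h(y)$ in $C^2(K\times K')$ with the following property. If $\gamma$ is a plan on $K\times K'$ that is optimal for a cost $c$ in this neighbourhood, then for every Borel map $S$,*

$$\sum_i\big|h(E(\gamma,S)\cap\Omega_i)\big|\le|D|+\eta.$$

*Proof.* Write $c=-x\cdot h(y)+c_1$ with $|\nabla c_1|,|D^2c_1|\le\delta<\sigma$. Set

$$p(x,y):=h(y)-\nabla_xc_1(x,y)+\delta x,\qquad q(x,y):=p(x,y)+\sqrt\delta\,x.$$

Let $\Delta$ denote differences between two points $(x,y)$ and $(x',y')$ of $\operatorname{supp}\gamma$. Optimality gives $c(x,y)+c(x',y')\le c(x',y)+c(x,y')$. The function $c(\cdot,y)-\frac\delta2|\cdot|^2$ is concave on $K$ with gradient $-p$, so $\Delta p\cdot\Delta x\ge0$. Hence

$$|\Delta q|^2\ge|\Delta p|^2+\delta|\Delta x|^2.\tag{3.1}$$

Thus $q$ determines $x$ on $\operatorname{supp}\gamma$, and $q$ is injective on $\Gamma:=\operatorname{supp}\gamma\cap\operatorname{graph}S$. The analytic sets $D_i:=q(\Gamma\cap(K\times\Omega_i))$ are therefore disjoint. They all lie within distance $O(\sqrt\delta)$ of $D$.

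If $y,y'$ lie in the same $\Omega_i$, then by (3.1)

$$|\Delta h|\le|\Delta p|+2\delta|\Delta x|+\delta|\Delta y|\le(1+2\sqrt\delta)|\Delta q|+\frac\delta\sigma|\Delta h|.$$

So $h(E(\gamma,S)\cap\Omega_i)$ is the image of $D_i$ under a map with Lipschitz constant $(1+2\sqrt\delta)/(1-\delta/\sigma)$. As $\delta\to0$, this constant tends to $1$ and the measure of the $O(\sqrt\delta)$-neighbourhood of $D$ tends to $|D|$. Summing over $i$ gives the claim. □

**Theorem 3.3.** *Let $d\ge2$, $T>0$ and $\eta>0$, and let $K$ be a closed ball. There are an admissible, uniformly convex $V$ and a vector $b$ such that, for all $\mu_0,\nu_0$ supported in $K$, every solution $\gamma$ of $(\mathcal P)$ and every Borel map $S$,*

$$\gamma(\operatorname{graph}S)\le\sup_{|E|\le\eta}\nu_0(E).$$

*In particular, for each absolutely continuous $\nu_0$ on $K$, one can choose $V$ and $b$ so that $(\mathcal Q)$ has no solution for any atomless $\mu_0$ on $K$.*

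*Proof.* Cover $K$ by finitely many cubes of a grid of side $\rho$, with centres $y_i$. Let $\Omega_i$ be the intersection of $K$ with the closed cube of centre $y_i$ and side $(1-\rho)\rho$. Choose a smooth $h$ equal to $y-y_i$ on each $\Omega_i$, and let $D:=[-\rho/2,\rho/2]^d$. Fix $\rho$ so small that

$$\Big|K\setminus\bigcup_i\Omega_i\Big|+\rho^d\le\eta/2.$$

Take the neighbourhood given by Lemma 3.2 for $K'=K$ and $\eta/2$. By Theorem 2.6 with $l=2$, it contains a cost $\lambda v-f-g$. Since $h$ is a translation on each $\Omega_i$, we get $|E(\gamma,S)|\le\eta$, which proves the inequality.

If $\nu_0$ is absolutely continuous, the right side is less than $1$ for small $\eta$. Then no solution of $(\mathcal P)$ is induced by a map, and Lemma 3.1 applies. □

Thus, for $\mu_0=\nu_0$ uniform on a ball, where the identity is optimal when $V=0$, one can make every optimal plan give arbitrarily small mass to every graph.

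## 4 The case without drift

With $b=0$, the Lagrangian (1.1) is the linear-quadratic one of [10, Section 4] plus $V(X)$. This term alone can destroy existence.

**Theorem 4.1.** *Let $d\ge2$, $T>0$ and $b=0$. There are an admissible, uniformly convex $V$ and closed balls $K,K'$ such that $(\mathcal Q)$ has no solution whenever $\mu_0$ is atomless and supported in $K$, and $\nu_0$ is equivalent to Lebesgue measure on $K'$.*

*Proof.* We start in the plane, with polar coordinates $(r,\varphi)$.

**A gradient flow that makes a half turn.** Let $\chi\in C_c^\infty((1,2))$ be nonnegative and not identically zero, and set

$$U_s(x):=\tfrac13|x|^3-sx_2\chi(|x|).$$

For small $s$, on the annulus $1\le r\le2$, we have $\partial_rU_s>0$ and the Hessian of $\frac12|\nabla U_s|^2$ is positive definite. Indeed, both hold for $s=0$.

Along $\dot X=-\nabla U_s(X)$ we have $\dot\varphi=s\chi(r)\cos\varphi/r$. So for small $s>0$, the orbit of $(2,0)$ reaches the unit circle at a positive angle. This angle is continuous in $s$ and tends to $0$ with $s$. Fix a small $s$ for which it equals $\pi/N$, with $N$ an integer.

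Let $O$ be the rotation of angle $-\pi/N$ and $r_1:=2^{1-N}$. Define $U:=r^3/3$ for $2\le r\le4$, and

$$U(x):=8^{-j}U_s(2^jO^jx)\qquad\text{for }2^{-j}\le r\le2^{1-j},\quad0\le j<N.$$

This function is smooth. Under $-\nabla U$, the orbit starting on the circle $r=2$ at angle $\varphi$ reaches the circle $r=r_1$ at an angle $\vartheta(\varphi)$. By construction $\vartheta(0)=\pi$. Also $\vartheta'>0$, since the flow is transverse to the circles.

Let $0<r_0<r_1$. Set $W:=\frac12|\nabla U|^2$ for $r_1\le r\le4$, and $W:=r^4/2$ for $r_0\le r\le r_1$. Extend $W$ radially to a smooth, uniformly convex function, with $W(0)=0$ and $\partial_r^2W$ constant for large $r$. For the inner extension, it suffices to add to $\partial_r^2W=6r^2$ a small even perturbation supported in $(-r_0,r_0)$, positive at $0$, and orthogonal to $1$ and $r$ on $(0,r_0)$. Extend $U$ radially to $0<r<r_1$ by $\partial_rU=\sqrt{2W}$.

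For $x$ near $(3,0)$, the orbit $Y_x$ of $-\nabla U$ solves $\ddot Y=\nabla W(Y)$. Both $Y_x$ and $\dot Y_x$ tend to $0$ exponentially, uniformly in $x$. Splitting the orbit at the circle $r=r_1$ gives

$$m_\infty(x):=\int_0^\infty Y_x\,dt=m_1(x)+\ell\,\big(\cos\vartheta(\varphi),\sin\vartheta(\varphi)\big).$$

Here $m_1$ is smooth and independent of $r_0$, and

$$\ell=\int_0^{r_1}\frac{r\,dr}{\sqrt{2W}}\ge\log\frac{r_1}{r_0}.$$

Near $(3,0)$ the motion is radial with speed $r^2$. At that point we therefore have

$$\partial_rm_\infty=\tfrac13e_1,\qquad\partial_\varphi m_\infty=\partial_\varphi m_1-\ell\,\vartheta'(0)\,e_2.$$

Fix $r_0$ so small that $\det Dm_\infty(3,0)<0$.

**Finite horizon.** Consider (2.1) with $b=y=0$ and a horizon $T'$, and set $m_{T'}(x):=\int_0^{T'}X_{x,0}\,dt$. If $D^2W\ge\kappa^2I$, Lemma 2.1 gives

$$\int_0^{T'}|X_{x,0}-Y_x|\,dt\le\kappa^{-2}|\dot Y_x(T')|.$$

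So $m_{T'}\to m_\infty$ uniformly near $(3,0)$. For large $T'$, the map $m_{T'}$ has degree $-1$ on a small disc centred at $(3,0)$, with respect to the value $m_\infty(3,0)$. Hence $M=Dm_{T'}$ has negative determinant at some point $x_*$.

Apply the time scaling with $\omega=T'/T$, taking $T'$ so large that the new potential has Hessian at least $2I$. If $d>2$, add $x_3^2+\dots+x_d^2$ to it; this adds a positive definite block to $M$. Call the result $W$ again. Then $V:=W-\frac12|\cdot|^2$ is admissible and uniformly convex, and $\det M<0$ at $(x_*,0)$. Moreover $\nabla W(x)-H_0x$ is bounded, for some positive definite matrix $H_0$.

**Nonexistence.** Let $h(y):=-\nabla_xv(x_*,y)=\dot X_{x_*,y}(0)$. By (2.3), $\det Dh(0)<0$.

Compare (2.1) with the linear problem in which $\nabla W(X)$ is replaced by $H_0X$. By Lemma 2.1, the difference of the two solutions is bounded uniformly in $y$. So is its second derivative, by the equations, and hence its first derivative. Thus

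$$h(y)=H_0^{-1/2}\tanh(TH_0^{1/2})\,y+O(1),$$

and $h$ is proper, of degree $1$.

A regular value of $h$ close to $h(0)$ has a preimage with negative Jacobian, and therefore another preimage. We obtain a closed ball $D$ and disjoint compact sets $\Omega_1,\Omega_2$, each mapped onto $D$ in a bi-Lipschitz way by $h$. Let $K'$ be a closed ball containing both.

As $\rho\to0$, the costs

$$\rho^{-1}\big(v(x_*+\rho x,y)-v(x_*,y)\big)$$

converge to $-x\cdot h(y)$ in $C^2(\overline B(0,1)\times K')$. Fix $\rho$ so that Lemma 3.2 applies with $\eta=|D|/2$, and let $K:=\overline B(x_*,\rho)$.

Suppose a solution $\gamma$ of $(\mathcal P)$ were induced by a map $S$. Then $E(\gamma,S)$ would have full $\nu_0$-measure, hence full Lebesgue measure in $K'$. Lemma 3.2 would give $2|D|\le\frac32|D|$, which is false. By Lemma 3.1, $(\mathcal Q)$ has no solution. □
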